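\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hq}{\hat q}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A H\"older threshold in the global stochastic maximum principle for fully coupled forward-backward systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Hu, Ji and Xue proved the global maximum principle for fully coupled forward-backward control systems in two cases: the integrand $q$ of the first-order adjoint equation is bounded, or the diffusion coefficient $\sigma$ is linear in $z$. We ask how the size of $q$ depends on the regularity of the control as a function of the Brownian path, and we find a jump at the H\"older exponent $1/2$. The noise and the backward state are one-dimensional. We assume smooth coefficients with Lipschitz dependence on the control and on a random parameter, an $L^2$-estimate for the state equation, a nondegenerate adjoint solution with $p$ bounded, and a bound along the trajectory on the part of $\sigma$ that is even in $z$. Suppose that the control and the parameter are $\alpha$-H\"older maps from path space to $L^2(0,T)$. If $\alpha>1/2$, then $q$ is in weak $L^{2/(1-\alpha)}$ (bounded if $\alpha=1$), and the maximum principle holds whenever the control is optimal. Neither linearity in $z$ nor weak coupling is needed. For every $\alpha\le1/2$ we construct a weakly coupled system with an $\alpha$-H\"older random coefficient and a constant optimal control that violates the maximum principle. For $\alpha<1/2$, its $q$ has no integrability beyond the square.

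\section{Introduction}

The global maximum principle of Peng \cite{Peng} was extended to recursive costs by Hu \cite{Hu}. For fully coupled systems, Yong \cite{Yong} found a necessary condition containing unknown parameters. Hu, Ji and Xue \cite{HJX} removed these parameters for the problem of minimizing $J(u)=Y(0)$ subject to the forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX=b(t,X,Y,Z,v)\,dt+\sigma(t,X,Y,Z,v)\,dB,\\
dY=-g(t,X,Y,Z,v)\,dt+Z\,dB,\\
X(0)=x_0,\quad Y(T)=\phi(X(T)).
\end{array}\right.
\end{equation}
We write $v=(u,\pi)$, where $u$ is the control and $\pi$ is a given process through which the coefficients may be random. Later extensions of the global principle include quadratic generators \cite{HJXu,HLW} and risk-sensitive costs \cite{LS}.

In the note \cite{note}, Hu, Ji and Xue replaced the weak coupling condition of \cite{HJX} by hypotheses on the solvability of (\ref{state}) and of the first-order adjoint equation, a quadratic backward equation (BSDE) for a pair $(p,q)$. Both papers require either that $q$ be bounded or that $\sigma$ be linear in $z$. Some restriction is to be expected, because the second-order adjoint equation has a term of size $|\sigma_{zz}||q|^3$. However, $q$ is not part of the data. This suggests a question: \emph{how regular must $v$ be, as a function of the noise, for $q$ to be integrable enough for the maximum principle?}

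We answer it on the H\"older scale, for one-dimensional $B$ and $Y$. Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $\omega\mapsto v(\cdot,\omega)\in L^2(0,T)$ is $\alpha$-H\"older for the uniform norm.
\begin{itemize}
\item If $1/2<\alpha<1$, then $q$ is in weak $L^{2/(1-\alpha)}(dt\otimes d\mathbb P)$, and the exponent is sharp. If $\alpha=1$, then $q$ is bounded. In both cases the maximum principle holds if the control is optimal (Theorems \ref{th-q} and \ref{th-mp}, Remark \ref{sharp}).
\item If $\alpha=1/2$, then $q\in L^r$ for some $r>2$, but no $r>2$ works for all systems. If $\alpha<1/2$, it can happen that $\int_0^T|q|^rdt=\infty$ a.s.\ for all $r>2$. In both cases the maximum principle can fail, even though both adjoint equations are solvable and $\sigma_z$ is arbitrarily small (Theorems \ref{th-q} and \ref{th-ex}).
\end{itemize}
So the guaranteed integrability exponent jumps from $2$ to $4$ as $\alpha$ crosses $1/2$. The counterexample to the maximum principle uses a random $\pi$. We do not decide whether there is one with deterministic coefficients.

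Here is the reason for the jump. An oscillation of $p$ of size $\ell^{a/2}$ on a time interval of length $\ell$ has energy $\int|q|^2dt\approx\ell^a$. An $\alpha$-H\"older coefficient $\sigma_z$ can be switched on this interval by the noise of an earlier interval of length $\ell'=\ell^{1/\alpha}$. The quadratic term of the adjoint equation then converts the energy into a new oscillation, of size $\ell^a=(\ell')^{2\alpha a/2}$. Each such step multiplies $a$ by $2\alpha$.

Bounded integrands for quadratic BSDEs with Malliavin-smooth data are known for scalar equations \cite{BE,CN}, and for systems under a smallness \cite{HR} or triangularity \cite{JZ} condition. The adjoint equation is in general a system of neither kind. Moreover, the coefficient of its quadratic term depends on $Z$, whose variations are controlled only in $L^2(dt)$. For Markovian FBSDEs, Fromm \cite{Fromm} studies the related question of singularities in higher derivatives of the decoupling field. To our knowledge the threshold above has not been observed before.

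Our proofs borrow three ideas. The first is to compare a solution with its copy under a modified Brownian motion, as Geiss and Ylinen \cite{GY} do for BSDEs and Zhou \cite{Zhou} does for FBSDEs. We reflect the noise on random sets, in particular on the level sets of $q$. The second is stability on intervals of small BMO norm \cite{DT}. The third is the selection of a scale of small energy, from the regularity theory of parabolic systems \cite{Struwe,XZ}. The first-order variation and the shift $\Delta$ are those of \cite{Hu,HJX}.

Section 2 fixes the setting. Section 3 estimates $q$ and derives the maximum principle. Section 4 contains the counterexamples, and the appendix proves two auxiliary lemmas.

\section{Preliminaries and problem formulation}

Let $\Omega$ be the space of real continuous paths on $[0,T]$ starting at $0$, with uniform norm $|\cdot|_\infty$, Wiener measure $\mathbb P$, coordinate process $B$ and augmented filtration $(\F_t)$. All processes are predictable, and $\E_s=\E[\,\cdot\,|\F_s]$. For a triple $\Theta=(X,Y,Z)$, a process $h$ and an interval $I=[t',t'']$, put
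\[
\|\Theta\|^2=\E\Big[\sup_t(|X|^2+|Y|^2)+\int_0^T|Z|^2dt\Big],\qquad
[h]_I^2=\sup_{s\in I}\Big\|\E_s\int_s^{t''}|h|^2dt\Big\|_{L^\infty}.
\]
We omit $I$ when $I=[0,T]$. The John--Nirenberg inequality \cite[Theorem 2.2]{Kaz} states that
\begin{equation}\label{JN}
\E\exp\Big(c\int_0^T|h|^2dt\Big)<\infty\quad\text{if }c[h]^2<1.
\end{equation}

\subsection{Problem formulation}

Let $U$ and $\Pi$ be nonempty Borel subsets of Euclidean spaces, and let $\pi$ be a fixed square-integrable $\Pi$-valued process. The Borel functions $b,\sigma,g$ are defined on $[0,T]\times\R^n\times\R\times\R\times(U\times\Pi)$, with values in $\R^n,\R^n,\R$, and $\phi:\R^n\to\R$. As in \cite{note}, a $U$-valued process $u$ is admissible if $\sup_t\E|u(t)|^8<\infty$. We minimize $J(u)=Y(0)$ subject to (\ref{state}) with $v=(u,\pi)$.

\subsection{Regularity with respect to the noise}

Let $\A(s,t)$ be the family of predictable subsets of $(s,t\wedge T]\times\Omega$. For $A\in\A(s,T)$ define
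\[
|A|=\int_0^T\one_A\,dt,\qquad \rho=\rho_A=1-2\cdot\one_A,\qquad B^A=\int_0^\cdot\rho\,dB.
\]
Then $B^A$ is an $(\F_t)$-Brownian motion that agrees with $B$ up to time $s$. For a random variable or process $\xi$, write $\xi^A=\xi(B^A)$. Under the usual integrability conditions,
\begin{equation}\label{refl}
\E_t[\xi^A]=(\E_t\xi)^A\ \text{ for all }t,\qquad \E_s[\xi^A]=\E_s\xi,\qquad
\Big(\int h\,dB\Big)^A=\int\rho h^A\,dB.
\end{equation}

\begin{definition}
Let $0<\alpha\le1$. A process $v$ is $\alpha$-H\"older if, for some constant $C$ and all $\omega,\omega'$,
\[
\|v(\cdot,\omega)-v(\cdot,\omega')\|_{L^2(0,T)}\le C|\omega-\omega'|_\infty^\alpha.
\]
It is $\alpha$-regular if, for some constant $C$, all $s$ and all $A\in\A(s,T)$,
\[
\E_s\int_0^T|v-v^A|^2dt\le C(\E_s|A|)^\alpha.
\]
\end{definition}

Since $\E_s|B-B^A|_\infty^2\le16\,\E_s|A|$, every $\alpha$-H\"older process is $\alpha$-regular. A diffusion with Lipschitz coefficients and bounded volatility satisfies the same inequality as $B$, up to a constant, so its $\alpha$-H\"older functionals are also $\alpha$-regular. The positive results below use only $\alpha$-regularity, while the counterexamples are $\alpha$-H\"older.

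\section{Stochastic maximum principle}

We denote by $D$ the derivative in $(x,y,z)$. The constant $L$ is fixed, and $C$ denotes a constant whose value may vary.

\begin{assumption}\label{a1}
Each of $\psi=b,\sigma,g,\phi$ is $C^2$ in $(x,y,z)$, with $|D\psi|+|D^2\psi|\le L$ and $|\psi(t,0,0,0,v)|\le L(1+|v|)$, and $D\psi$ is $L$-Lipschitz in $v$.
\end{assumption}

\begin{assumption}\label{a2}
For each admissible $u$, (\ref{state}) has a solution $\Theta^u$ of finite norm. If $\hat\Theta$ has finite norm and solves the same equation with processes $L_1,L_2,L_3$ and a random variable $\varsigma$ added to $b,\sigma,g,\phi$ respectively, then
\[
\|\hat\Theta-\Theta^u\|^2\le L\,\E\Big[|\varsigma|^2+\Big(\int_0^T(|L_1|+|L_3|)dt\Big)^2+\int_0^T|L_2|^2dt\Big].
\]
\end{assumption}

This holds, for example, under weak coupling \cite[Theorem 2.2]{HJX}. Fix an admissible $\bar u$, not yet assumed optimal. Let $\bar v=(\bar u,\pi)$ and $\bar\Theta=(\bar X,\bar Y,\bar Z)=\Theta^{\bar u}$. We write $\psi(t)=\psi(t,\bar\Theta(t),\bar v(t))$, and derivatives without arguments are evaluated at the same point. With $H=g+\ip pb+\ip q\sigma$, the first-order adjoint equation of \cite{note} is
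\begin{equation}\label{adj}
dp=-f\,dt+q\,dB,\qquad p(T)=\phi_x(\bar X(T)),\qquad f=H_x+H_yp+H_zK_1,
\end{equation}
where $K_1=(1-\ip p{\sigma_z})^{-1}(\sigma_x\T p+\ip p{\sigma_y}p+q)$.

\begin{assumption}\label{a3}
Equation (\ref{adj}) has a solution with $\E\int_0^T|q|^2dt<\infty$ and $|p|+|1-\ip p{\sigma_z}|^{-1}\le L$.
\end{assumption}

\begin{assumption}\label{a4}
For a.e.\ $(t,\omega)$, the functions $\psi(t,\bar\Theta(t),\cdot)$, $\psi=b,\sigma,g$, are $L$-Lipschitz, and for all $v$,
\[
|\sigma(t,\bar X,\bar Y,\bar Z,v)+\sigma(t,\bar X,\bar Y,-\bar Z,v)|\le L.
\]
\end{assumption}

Assumption \ref{a3} is what \cite{note} requires of $(p,q)$ when $q$ is unbounded, without the uniqueness. Assumption \ref{a4} holds if $b,\sigma,g$ are Lipschitz in $v$ and $\sigma$ is the sum of a bounded function and a function odd in $z$.

\subsection{Estimates for the first-order adjoint equation}

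In the lemmas of this subsection, Assumptions \ref{a1}--\ref{a4} hold and $\bar v$ is $\alpha$-regular for some $\alpha\in(0,1]$. Put
\[
\hq=1+|q|,\quad \beta=\frac{H_z}{1-\ip p{\sigma_z}},\quad \theta=(Db,D\sigma,Dg),\quad
w=\min\{1,\one_A+|\theta-\theta^A|\}.
\]
We use two properties of the generator:
\begin{gather}
f=\beta q+f_0,\qquad|\beta|+|f_0|\le C\hq,\label{f1}\\
|f-f^A|\le C\hq^2(w+|p-p^A|)+C(\hq+\hq^A)|q-\rho q^A|.\label{f2}
\end{gather}
The first is immediate. Off $A$, the second holds because $f$ is quadratic in $q$, with coefficients that are polynomials in the bounded quantities $\theta$, $p$ and $(1-\ip p{\sigma_z})^{-1}$. On $A$ it follows from (\ref{f1}), since $w=1$ and $(\hq^A)^2\le\hq^2+(\hq+\hq^A)|q-\rho q^A|$.

\begin{lemma}\label{l-state}
There is $\delta_0>0$ such that, for all $s$ and $A\in\A(s,s+\delta_0)$,
\[
\E_s\Big[|p(T)-p^A(T)|^2+\int_s^Tw^2dt\Big]\le C(\E_s|A|)^\alpha.
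\]
\end{lemma}

\begin{proof}
By (\ref{refl}) and Assumption \ref{a4}, the triple $\hat\Theta=(\bar X^A,\bar Y^A,\rho\bar Z^A)$ solves the state equation for $\bar u$ with perturbations satisfying $\varsigma=0$ and
\[
|L_1|+|L_3|\le C|\bar v-\bar v^A|+C|\bar Z^A|\one_A,\qquad|L_2|\le C|\bar v-\bar v^A|+C\one_A.
\]
It agrees with $\bar\Theta$ up to time $s$. We may therefore apply Assumption \ref{a2} to $\one_F\hat\Theta+\one_{F^c}\bar\Theta$ for every $F\in\F_s$. This gives
\begin{align*}
\mathcal D&:=\E_s\Big[\sup_t(|\bar X-\bar X^A|^2+|\bar Y-\bar Y^A|^2)+\int_s^T|\bar Z-\rho\bar Z^A|^2dt\Big]\\
&\le C(\E_s|A|)^\alpha+C\delta_0\,\E_s\int_A|\bar Z^A|^2dt.
\end{align*}
Since $|\bar Z^A|^2\le2|\bar Z|^2+2|\bar Z-\rho\bar Z^A|^2$, for small $\delta_0$ we obtain
\[
\mathcal D\le C(\E_s|A|)^\alpha+\tfrac12\E_s\int_A|\bar Z|^2dt.
\]
The right side is increasing in $A$. By Lemma \ref{l-refl} in the appendix, it also bounds $\E_s\int_A|\bar Z|^2dt$. Hence $\mathcal D\le C(\E_s|A|)^\alpha$. To conclude, note that $\phi_x$ is Lipschitz and that $|\theta-\theta^A|\le C(|\bar\Theta-\hat\Theta|+|\bar v-\bar v^A|)$ off $A$.
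\end{proof}

\begin{lemma}\label{l-en}
For $s\le t$,
\begin{align}
\E_s\int_s^t\hq^2dr&\le C(t-s)+C\,\E_s|p(t)-\E_sp(t)|^2,\label{cacc}\\
\E_s|p(t)-p(s)|^2&\le C\,\E_s\int_s^t\hq^2dr.\label{incr}
\end{align}
In particular $[\hq]<\infty$.
\end{lemma}

\begin{proof}
Let $y=p-\E_sp(t)$ on $[s,t]$. The drift of $e^{\lambda|y|^2}$ is
\[
\lambda e^{\lambda|y|^2}\big(|q|^2-2\beta\ip yq+2\lambda\ip yq^2-2\ip y{f_0}\big).
\]
By (\ref{f1}), for a large fixed $\lambda$ the bracket is at least $|q|^2-\beta^2/(2\lambda)-C\hq\ge|q|^2/2-C$. Since $y$ is bounded, $1\le e^{\lambda|y|^2}\le1+C|y|^2$, and (\ref{cacc}) follows. For (\ref{incr}), apply It\^o's formula to $|p-p(s)|^2$.
\end{proof}

We measure the large and the moderate values of $q$ by
\[
e_I(\lambda)=[\hq\,\one_{\{\hq>\lambda\}}]_I^2,\qquad
m_I(\lambda)=[\hq^2\one_{\{\hq\le\lambda\}}]_I^2\le C\lambda^2.
\]
The point of the next lemma is that $e_I$ appears squared.

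\begin{lemma}\label{l-stab}
There are constants $\eta_0>0$ and $C_N$, $N\ge1$, with the following property. Let $I=[t',t'']$ be a union of $N$ consecutive intervals $I'$ with $[\hq]_{I'}\le\eta_0$. Then for all $A\in\A(0,T)$, $s\in I$ and $\lambda>0$,
\begin{multline*}
\E_s\Big[\sup_{[s,t'']}|p-p^A|^2+\int_s^{t''}|q-\rho q^A|^2dt\Big]\\
\le C_N\Big(\E_s|p(t'')-p^A(t'')|^2+e_I(\lambda)^2+m_I(\lambda)\,\E_s\int_s^{t''}w^2dt\Big).
\end{multline*}
\end{lemma}

\begin{proof}
It suffices to treat $N=1$ and iterate. Call the left side $\mathcal D$. We have
\[
d(p-p^A)=-(f-f^A)dt+(q-\rho q^A)dB,
\]
so Doob's inequality and the It\^o isometry give
\[
\mathcal D\le C\,\E_s\Big[|p(t'')-p^A(t'')|^2+\Big(\int_s^{t''}|f-f^A|dt\Big)^2\Big].
\]
Insert (\ref{f2}). By (\ref{refl}), $[\hq^A]_I=[\hq]_I$. By Lemma \ref{l-bmo}, the terms of (\ref{f2}) containing $p-p^A$ and $q-\rho q^A$ contribute at most $C(\eta_0^4+\eta_0^2)\mathcal D$, which is absorbed for small $\eta_0$. For the remaining term, split at $\hq=\lambda$ and use $w\le1$ and Lemma \ref{l-bmo}:
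\[
\E_s\Big(\int_s^{t''}\hq^2w\,dt\Big)^2\le8e_I(\lambda)^2+8m_I(\lambda)\,\E_s\int_s^{t''}w^2dt.\qedhere
\]
\end{proof}

A finite BMO norm need not become small on short intervals. Regularity in the noise forces it to do so.

\begin{lemma}\label{l-ui}
$e_{[0,T]}(\lambda)\to0$ as $\lambda\to\infty$, and Lemma \ref{l-stab} applies to $I=[0,T]$.
\end{lemma}

\begin{proof}
Call $t$ \emph{good} if $e_{[t,T]}(\lambda)\to0$. The good times form an interval containing $T$. If $t$ is good, then Lemma \ref{l-stab} applies to $[t,T]$, because $[\hq]_I^2\le\lambda^2|I|+e_{[t,T]}(\lambda)$ for $I\subset[t,T]$. Use it at time $t$ with $\lambda$ large, condition on $\F_s$, and apply Lemma \ref{l-state}. For every $\eta>0$ we obtain a constant $C_{t,\eta}$ such that
\begin{equation}\label{mod}
\E_s|p(t)-p^A(t)|^2\le\eta+C_{t,\eta}(\E_s|A|)^\alpha,\qquad s\le t,\ A\in\A(s,s+\delta_0).
\end{equation}
Let $t_*$ be the infimum of the good times, and let $I_\delta=[t_*-\delta,t_*+\delta]\cap[0,T]$.

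\emph{Step 1: $[\hq]_{I_\delta}\to0$ as $\delta\to0$.} If $t_*=T$, this follows from Lemma \ref{l-state}, Lemma \ref{l-refl}(ii) and (\ref{cacc}). Otherwise fix $\eta>0$ and an integer $N\ge1/\eta$. Choose successively $T\ge t_0>t_1>\dots>t_N>t_*$ with
\[
2(t_0-t_*)\le\eta\wedge\delta_0,\qquad C_{t_j,\eta}\big(2(t_{j+1}-t_*)\big)^\alpha\le\eta.
\]
Let $\delta=t_N-t_*$, $s\in I_\delta$, $0\le j<N$ and $A\in\A(s,t_{j+1})$. Then $|A|\le2(t_{j+1}-t_*)$. By (\ref{mod}), (\ref{refl}) and (\ref{incr}),
\begin{align*}
\E_s|p(t_{j+1})-p^A(t_{j+1})|^2&\le3\E_s|p(t_j)-p^A(t_j)|^2+6\E_s|p(t_j)-p(t_{j+1})|^2\\
&\le6\eta+C\,\E_s\int_{t_{j+1}}^{t_j}\hq^2dt.
\end{align*}
By Lemma \ref{l-refl}(ii), the conditional variance of $p(t_{j+1})$ obeys the same bound. Thus (\ref{cacc}) gives
\[
\E_s\int_s^{t_N}\hq^2dt\le\E_s\int_s^{t_{j+1}}\hq^2dt\le C\eta+C\,\E_s\int_{t_{j+1}}^{t_j}\hq^2dt.
\]
Averaging over $j$ yields $[\hq]_{I_\delta}^2\le C\eta+C[\hq]^2/N\le C\eta$, with $C$ independent of $\eta$.

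\emph{Step 2: time $0$ is good.} Choose $\delta\le\delta_0/2$ so small that $I=I_\delta=[t',t'']$ satisfies $[\hq]_I\le\eta_0$ and $4C_1[\hq]_I^2<1$. The endpoint $t''$ is good. For $s\in I$ and $\Lambda\ge2$, let $A$ be the part of $\{\hq>\Lambda\}$ in $(s,t'']\times\Omega$. Then $\E_s|A|\le C\Lambda^{-2}$, and $\hq\le2|q|$ on $A$. Apply Lemma \ref{l-stab} with $N=1$, (\ref{mod}) and Lemma \ref{l-state} to each predictable subset of $A$. Lemma \ref{l-refl}(i) then gives
\[
e_I(\Lambda)\le4C_1\big(\eta+e_I(\lambda)^2\big)+C(C_{t'',\eta}+\lambda^2)\Lambda^{-2\alpha}.
\]
Let $\Lambda\to\infty$, then $\lambda\to\infty$ and $\eta\to0$. We get $e_I(\infty)\le4C_1e_I(\infty)^2$. Since $e_I(\infty)\le[\hq]_I^2$, this forces $e_I(\infty)=0$. As $e_{[t',T]}\le e_I+e_{[t'',T]}$, the time $t'$ is good. Hence $t'=t_*=0$.
\end{proof}

\begin{theorem}\label{th-q}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\bar v$ be $\alpha$-regular.

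(i) If $\alpha=1/2$, then $\E\int_0^T|q|^rdt<\infty$ for some $r>2$.

(ii) If $1/2<\alpha\le1$, then $[\hq^2]<\infty$ and
\begin{equation}\label{main}
\E_s\int_A\hq^2dt\le C(\E_s|A|)^\alpha,\qquad s\in[0,T],\ A\in\A(s,T).
\end{equation}
In particular $q$ is bounded if $\alpha=1$, and if $\alpha<1$ then
\[
\E_s\int_s^T\one_{\{|q|>\lambda\}}dt\le C\lambda^{-2/(1-\alpha)},\qquad\lambda>0.
\]
\end{theorem}

\begin{proof}
Write $e,m$ for $e_{[0,T]},m_{[0,T]}$. Lemmas \ref{l-state}, \ref{l-stab}, \ref{l-ui} and \ref{l-refl}(i) give
\begin{equation}\label{key}
\E_s\int_A\hq^2dt\le Ce(\lambda)^2+C(1+m(\lambda))(\E_s|A|)^\alpha
\end{equation}
for $A\in\A(s,s+\delta_0)$. Cutting $(s,T]$ into intervals of length at most $\delta_0$ and using Jensen's inequality extends this to all $A\in\A(s,T)$. Define
\[
\bar e(\lambda)=\lambda^{-2}\Big(1+\int_0^\lambda2x\,e(x)\,dx\Big).
\]
Since $e$ decreases to $0$, we have $e\le\bar e$ and $\bar e(\lambda)\to0$. Also $1+m(\lambda)\le\lambda^2\bar e(\lambda)$, because $(\hq\wedge\lambda)^2=\int_0^\lambda2x\one_{\{\hq>x\}}dx$.

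In (\ref{key}) take $\lambda=x^\alpha$ and let $A$ be the part of $\{\hq>x\}$ after time $s$. Then $\E_s|A|\le x^{-2}e(x)$, so
\[
e(x)\le C\bar e(x^\alpha)^2+C\bar e(x^\alpha)e(x)^\alpha.
\]
As $e$ is bounded and $\alpha\ge1/2$, we have $e^\alpha\le Ce^{1/2}$. Therefore
\begin{equation}\label{rec}
e(x)\le C\bar e(x^\alpha)^2.
\end{equation}

The process $\bar v$ is also $1/2$-regular, so (\ref{rec}) holds with $1/2$ in place of $\alpha$. Hence there is $C_*$ such that
\begin{equation}\label{rec2}
\bar e(\lambda)\le C_*\lambda^{-2}\Big(\lambda_0^4+\int_{\lambda_0^2}^\lambda x\,\bar e(\sqrt x)^2dx\Big),\qquad\lambda\ge\lambda_0^2\ge1.
\end{equation}
Let $\eta=1/(2C_*)$, and choose $\lambda_0\ge2$ with $\bar e\le\eta/2$ on $[\lambda_0,\infty)$. Next choose $\lambda_1\ge\lambda_0^2$ with $C_*\lambda_0^4/\lambda_1\le\eta/2$, and $\mu\in(0,1]$ with $\lambda_1^\mu\le2$. The bound $\bar e(\lambda)\le\eta\lambda^{-\mu}$ holds on $[\lambda_0,\lambda_1]$. If it holds on $[\lambda_0,R]$ with $R\ge\lambda_1$, then (\ref{rec2}) gives, for $\lambda\in[R,R^2]$,
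\[
\bar e(\lambda)\le\tfrac12\eta\lambda^{-1}+C_*\eta^2\lambda^{-\mu}\le\eta\lambda^{-\mu}.
\]
So it holds for all $\lambda\ge\lambda_0$. This proves (i), with any $r\in(2,2+\mu)$.

Let $\alpha>1/2$. If $\bar e=O(\lambda^{-\mu})$, then $e=O(\lambda^{-2\alpha\mu})$ by (\ref{rec}), and so $\bar e=O(\lambda^{-\mu'})$ for every $\mu'<\min\{2,2\alpha\mu\}$. Since $2\alpha>1$, iteration reaches every exponent $\mu<2$. Taking $\mu>1/\alpha$, we find $\int_0^\infty xe(x)dx<\infty$. Thus $m$ is bounded, which means $[\hq^2]<\infty$. Letting $\lambda\to\infty$ in (\ref{key}) proves (\ref{main}). Finally, if $A$ is the part of $\{|q|>\lambda\}$ after time $s$, then (\ref{main}) gives $\lambda^2\E_s|A|\le C(\E_s|A|)^\alpha$, and the last assertions follow.
\end{proof}

\subsection{First-order expansion}

For the rest of Section 3 we assume the hypotheses of Theorem \ref{th-q}(ii). Set
\[
M=[I_{n\times n},p,K_1]\T,\quad\mathsf b=Db\,M,\quad\mathsf s=D\sigma\,M,\quad a=H_y+\beta\ip p{\sigma_y}.
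\]
All four are bounded by $C\hq$, and
\begin{equation}\label{id}
f\T=DH\,M,\qquad K_1=q+\mathsf s\T p.
\end{equation}
Let $\gamma$ and $\Phi$ solve
\[
d\gamma=\gamma(a\,dt+\beta\,dB),\quad\gamma(0)=1,\qquad
d\Phi=\mathsf b\Phi\,dt+\mathsf s\Phi\,dB,\quad\Phi(0)=I_{n\times n}.
\]
By (\ref{JN}), $\int_0^T\hq^4dt$ has an exponential moment, so $\int_0^T\hq^2dt$ has exponential moments of every order. The processes $\gamma^{\pm1}$, and the squared norms of the columns of $\Phi$ and of the rows of $\Phi^{-1}$, solve scalar linear equations with drift coefficient $O(\hq^2)$ and diffusion coefficient $O(\hq)$. Hence the suprema of $\gamma^{\pm1}$ and $|\Phi^{\pm1}|$ have all moments.

For $u\in U$ and $\Delta\in\R$, write
\[
\delta\psi=\psi(t,\bar X,\bar Y,\bar Z+\Delta,u,\pi)-\psi(t),\qquad
\delta H=\delta g+\ip p{\delta b}+\ip q{\delta\sigma}.
\]
The algebraic equation of \cite{HJX} is
\begin{equation}\label{alg}
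\Delta=\ip{p(t)}{\delta\sigma}.
\end{equation}
Let $u,\Delta$ be processes that satisfy (\ref{alg}) on a predictable set $E$, on which $u,\Delta,\bar v,\bar\Theta,q$ are bounded. Fix $t_0<T$ and put $E_\epsilon=E\cap((t_0,t_0+\epsilon]\times\Omega)$. Let $u^\epsilon$ equal $u$ on $E_\epsilon$ and $\bar u$ elsewhere. Define
\begin{gather*}
dX_1=\mathsf bX_1dt+(\mathsf sX_1+\delta\sigma\one_{E_\epsilon})dB,\qquad X_1(0)=0,\\
\Theta_1=MX_1,\qquad\Theta_2=\Theta^{u^\epsilon}-\bar\Theta-(0,0,\Delta\one_{E_\epsilon})-\Theta_1.
\end{gather*}
For $\psi=b,\sigma,g$ and $h\in\R^{n+2}$, let
\[
R_\psi(h)=\psi\big(t,\bar\Theta+(0,0,\Delta\one_{E_\epsilon})+h,u^\epsilon,\pi\big)-\psi(t)-D\psi\,h,
\]
and let $R_\phi$ be the first-order Taylor remainder of $\phi$ at $\bar X(T)$. Then
\begin{equation}\label{rem}
R_\psi(0)=\delta\psi\one_{E_\epsilon},\qquad|DR_\psi(h)|\le C\min\{1,\one_{E_\epsilon}+|h|\}.
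\end{equation}

\begin{lemma}\label{l-first}
$\E\sup_t|X_1|^r=O(\epsilon^{r/2})$ for every $r\ge2$, and $\|\Theta_2\|=O(\epsilon)$.
\end{lemma}

\begin{proof}
The first estimate follows from
\[
X_1=\Phi\int_0^\cdot\one_{E_\epsilon}\Phi^{-1}(\delta\sigma\,dB-\mathsf s\,\delta\sigma\,dt).
\]
Since $|\Theta_1|\le C\hq|X_1|$, it implies $\E\int_0^T|\Theta_1|^4dt=O(\epsilon^2)$. By (\ref{id}) and (\ref{alg}),
\[
d\ip p{X_1}=-\big(Dg\,\Theta_1-\ip q{\delta\sigma}\one_{E_\epsilon}\big)dt+\big(\ip{K_1}{X_1}+\Delta\one_{E_\epsilon}\big)dB.
\]
Thus $\bar\Theta+(0,0,\Delta\one_{E_\epsilon})+\Theta_1$ solves the state equation for $u^\epsilon$ with the perturbations
\begin{gather*}
L_1=-R_b(\Theta_1),\qquad L_2=R_\sigma(0)-R_\sigma(\Theta_1),\\
L_3=-R_g(\Theta_1)-\ip q{\delta\sigma}\one_{E_\epsilon},\qquad\varsigma=-R_\phi(X_1(T)).
\end{gather*}
By (\ref{rem}), $|L_1|+|L_3|\le C(\one_{E_\epsilon}+|\Theta_1|^2)$ and $|L_2|\le C(|X_1|\one_{E_\epsilon}+|\Theta_1|^2)$. Also $|\varsigma|\le C|X_1(T)|^2$. Assumption \ref{a2} gives the second estimate.
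\end{proof}

\subsection{Second-order expansion}

Let $\Gamma=M\T(D^2H+\beta\sum_ip^iD^2\sigma^i)M$, so that $|\Gamma|\le C\hq^3$. The second-order adjoint equation is
\begin{equation}\label{P}
\left\{\begin{array}{rl}
-dP=&\{\mathsf s\T P\mathsf s+P\mathsf b+\mathsf b\T P+Q\mathsf s+\mathsf s\T Q+aP\\
&\ +\beta(P\mathsf s+\mathsf s\T P+Q)+\Gamma\}\,dt-Q\,dB,\\
P(T)=&\phi_{xx}(\bar X(T)).
\end{array}\right.
\end{equation}
This is the equation of \cite{note} with $K_2$ written out and the term $\sigma_yp\T P$ read as $\ip p{\sigma_y}P$. By It\^o's formula, its dynamics say exactly that
\begin{equation}\label{locmart}
\gamma\Phi\T P\Phi+\int_0^\cdot\gamma\Phi\T\Gamma\Phi\,dt\quad\text{is a local martingale.}
\end{equation}
The terminal value of this process is prescribed and has all moments. Taking conditional expectations, we see that (\ref{P}) has a unique solution for which $\sup_t|P|$ has all moments. It is symmetric.

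\begin{lemma}\label{l-second}
If $P$ and $Q$ are also bounded on $E$, then
\[
J(u^\epsilon)-J(\bar u)=\E\int_{E_\epsilon}\gamma\Big(\delta H+\frac12\ip{P\delta\sigma}{\delta\sigma}\Big)dt+o(\epsilon).
\]
\end{lemma}

\begin{proof}
Write $h=\Theta_1+\Theta_2=(h^x,h^y,h^z)$ and $\varphi=h^y-\ip p{h^x}$. By (\ref{id}),
\[
d\varphi=-\big\{H_y\varphi+H_z(h^z-\ip{K_1}{h^x})+R_g(h)+\ip p{R_b(h)}+\ip q{R_\sigma(h)}\big\}dt+\nu\,dB,
\]
where
\[
\nu=(1-\ip p{\sigma_z})(h^z-\ip{K_1}{h^x})-\ip p{\sigma_y}\varphi-\ip p{R_\sigma(h)}+\Delta\one_{E_\epsilon}.
\]
The expression in braces therefore equals $a\varphi+\beta\nu+R(h)$, with
\[
R=R_g+\ip p{R_b}+\ip{q+\beta p}{R_\sigma}-\beta\Delta\one_{E_\epsilon}.
\]
So $\gamma\varphi+\int_0^\cdot\gamma R(h)dt$ is a local martingale. Its supremum is integrable, and hence
\begin{equation}\label{exact}
J(u^\epsilon)-J(\bar u)=\varphi(0)=\E\Big[\gamma(T)R_\phi(h^x(T))+\int_0^T\gamma R(h)\,dt\Big].
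\end{equation}

By (\ref{rem}),
\[
|R(h)-R(\Theta_1)|\le C\hq\min\{1,\one_{E_\epsilon}+|\Theta_1|+|\Theta_2|\}\,|\Theta_2|.
\]
The minimum tends to $0$ in measure, $\gamma\hq\in L^2(dt\otimes d\mathbb P)$, and $\|\Theta_2\|=O(\epsilon)$. Replacing $R(h)$ by $R(\Theta_1)$ thus changes (\ref{exact}) by $o(\epsilon)$.

By (\ref{alg}), $R(0)=\delta H\one_{E_\epsilon}$. Using (\ref{rem}) on $E_\epsilon$ and Taylor's formula elsewhere,
\[
\big|R(\Theta_1)-\delta H\one_{E_\epsilon}-\tfrac12\ip{\Gamma X_1}{X_1}\big|
\le C(|X_1|+|X_1|^2)\one_{E_\epsilon}+C\hq^3|X_1|^2r_\epsilon.
\]
Here $r_\epsilon=\sum_{\psi=b,\sigma,g}\int_0^1|D^2\psi(t,\bar\Theta+\lambda\Theta_1,\bar v)-D^2\psi|\,d\lambda$ is bounded and tends to $0$ in measure. By Lemma \ref{l-first}, the Cauchy--Schwarz inequality and dominated convergence, this error also contributes $o(\epsilon)$. In the same way, $R_\phi(h^x(T))$ may be replaced by $\frac12\ip{\phi_{xx}X_1(T)}{X_1(T)}$.

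Finally, apply It\^o's formula to $\gamma\ip{PX_1}{X_1}$. The local martingale part again has an integrable supremum, so
\begin{multline*}
\E\Big[\gamma(T)\ip{\phi_{xx}X_1(T)}{X_1(T)}+\int_0^T\gamma\ip{\Gamma X_1}{X_1}dt\Big]\\
=\E\int_{E_\epsilon}\gamma\big(\ip{P\delta\sigma}{\delta\sigma}+2\ip{(P\mathsf s+Q+\beta P)X_1}{\delta\sigma}\big)dt.
\end{multline*}
The term containing $X_1$ on the right is $O(\epsilon^{3/2})$.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{th-mp}
Let Assumptions \ref{a1}--\ref{a4} hold, let $\bar u$ be optimal, and let $(\bar u,\pi)$ be $\alpha$-regular for some $\alpha>1/2$. Let $(P,Q)$ be the solution of (\ref{P}) constructed above. Then for a.e.\ $(t,\omega)$, every $u\in U$ and every root $\Delta$ of (\ref{alg}),
\begin{equation}\label{mp}
\delta H+\frac12\ip{P(t)\delta\sigma}{\delta\sigma}\ge0.
\end{equation}
\end{theorem}

When the root is unique, as is assumed in \cite{note}, (\ref{mp}) is the Hamiltonian inequality of that paper.

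\begin{proof}
The set of $(t,\omega,u,\Delta)$ that satisfy (\ref{alg}) and violate (\ref{mp}) is measurable for the product of the predictable and Borel $\sigma$-fields. Suppose that its projection on $[0,T]\times\Omega$ is not null. The von Neumann--Aumann selection theorem gives predictable $u,\Delta$ that satisfy (\ref{alg}) and violate (\ref{mp}) on a predictable set $E$ of positive measure. Shrink $E$ so that the boundedness conditions above hold. The bounded function
\[
t\mapsto\E\big[\one_E\gamma(\delta H+\tfrac12\ip{P\delta\sigma}{\delta\sigma})\big]
\]
is negative at some Lebesgue point $t_0<T$. Lemma \ref{l-second} then gives $J(u^\epsilon)<J(\bar u)$ for small $\epsilon$, a contradiction.
\end{proof}

\section{The case when $\alpha\le1/2$}

Fix $\alpha\in(0,1/2]$, $\kappa\in(0,1/10]$ and $\mu\in(0,\alpha/8]$. Let $G$ be a standard Gaussian variable, $\vartheta=\kappa\tanh$, and $c_1=\frac18\operatorname{Var}\vartheta(G)$. For $j\ge0$ define
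\[
\ell_0=c_1^{1/\mu},\quad\ell_{j+1}=\ell_j^{1/\alpha},\quad t_j=1+\sum_{i\ge j}\ell_i,\quad
I_j=(t_{j+1},t_j],
\]
and $G_j=\ell_j^{-1/2}(B(t_j)-B(t_{j+1}))$. Note that $\ell_{j+1}\le\ell_j/4$ and $t_0<2$. Set
\[
\pi=\vartheta(G_{j+1})\text{ on }I_j,\qquad\pi=\vartheta(G_0)\text{ on }(2,3],\qquad\pi=0\text{ elsewhere.}
\]
This process is predictable because $I_{j+1}$ precedes $I_j$. Let $S$ be a mollification of $\kappa(|z|-2)^+$ by an even kernel supported in $[-1,1]$. Then $S''$ is bounded, $|S'|\le\kappa$, and
\[
S=0\text{ on }[-1,1],\qquad0\le S(z)\le\kappa|z|,\qquad S(z)\ge\kappa|z|/2\text{ for }|z|\ge4.
\]
Take $n=1$, $T=3$, $x_0=0$, $U=\{0,1\}$, $\Pi=[-\kappa,\kappa]$, $b=\phi=0$ and
\begin{equation}\label{ex}
\sigma=u\one_{(0,1]}(t)+(\pi z+S(z))\one_{(1,2]}(t),\qquad
g=-c_0u\one_{(0,1]}(t)+\pi x\one_{(2,3]}(t).
\end{equation}
The constant $c_0>0$ is chosen below. For $\bar u=0$ we have $\bar\Theta=0$ and $J(\bar u)=0$. In this section $c$ denotes a positive constant independent of $j$, $u$ and $c_0$.

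\begin{lemma}
The process $\pi$ is $\alpha$-H\"older, and Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold.
\end{lemma}

\begin{proof}
Let $\delta=|\omega-\omega'|_\infty$. Since $\ell_{j-1}=\ell_j^\alpha$,
\[
\|\pi(\omega)-\pi(\omega')\|_{L^2}^2\le C\min\{1,\delta^2/\ell_0\}+C\sum_{j\ge1}\ell_j^\alpha\min\{1,\delta^2/\ell_j\}\le C\delta^{2\alpha}.
\]
For the last step, split the sum at $\ell_j=\delta^2$ and compare each part with a geometric series. Assumptions \ref{a1} and \ref{a4} are immediate. Solving the forward equation for a given $Z$, and then the backward equation, is a contraction in $L^2(dt\otimes d\mathbb P)$ with constant $2\kappa^2$. This remains true with perturbations, and Assumption \ref{a2} follows.
\end{proof}

\begin{lemma}\label{l-casc}
Assumption \ref{a3} holds, with $|p|\le\kappa$, $q\ge0$ and $[q]^2\le2\kappa^2$. On $[0,1]$, $p$ is a deterministic constant and $q=0$. The pair $(p,q)$ is a functional of the increments of $B$ after time $1$. There are independent, identically distributed variables $\tau_j>0$ such that
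\begin{equation}\label{low}
q\ge c\,\ell_j^{\,\mu(2\alpha)^j-1/2}\quad\text{on a subset of $I_j$ of length }\tau_j\ell_j.
\end{equation}
\end{lemma}

\begin{proof}
On $[t_0,3]$ take $p=\min\{1,3-t\}\vartheta(G_0)$ and $q=0$. On $(1,2]$, equation (\ref{adj}) reads
\begin{equation}\label{exadj}
dp=-\frac{\pi q^2}{1-\pi p}\,dt+q\,dB.
\end{equation}
Let $\chi_a(y)=y/(1-ay)$. For $|a|,|y|\le\kappa$ we have $1/2\le\chi_a'(y)\le2$ and $\partial_a\chi_a=\chi_a^2$. On $I_j$ the process $\pi$ is constant in time, and (\ref{exadj}) says that $\chi_\pi(p)$ has no drift. Accordingly, define $F_j:\R\to[-\kappa,\kappa]$ by
\begin{equation}\label{F}
F_0=\vartheta,\qquad\chi_{\vartheta(x)}(F_{j+1}(x))=\E\chi_{\vartheta(x)}(F_j(G)),
\end{equation}
and define $p$ on $I_j$ by $\chi_\pi(p(t))=\E_t\chi_\pi(F_j(G_j))$. These pieces fit together continuously, with $p(t_j)=F_j(G_j)$. They solve (\ref{exadj}) with
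\begin{equation}\label{qform}
q(t)=\frac{\E_t[\chi_\pi'(F_j(G_j))F_j'(G_j)]}{\ell_j^{1/2}\chi_\pi'(p(t))},\qquad t\in I_j.
\end{equation}
On $(1,2]$ the drift of $p^2$ is at least $q^2/2$, so $\E_s\int_s^2q^2dt\le2\kappa^2$ for $s>1$. It follows that $p(1+)$ exists. As a limit of the independent variables $F_j(G_j)$, it is deterministic. Extend $p$ to $[0,1]$ by this constant.

Differentiating (\ref{F}) and using $\partial_a\chi_a=\chi_a^2$ gives
\[
\chi_a'(F_{j+1}(x))\,F_{j+1}'(x)=\vartheta'(x)\operatorname{Var}\chi_a(F_j(G)),\qquad a=\vartheta(x).
\]
Suppose that $F_j'\ge d\vartheta'$ with $d>0$. The increments of $\chi_a\circ F_j$ then dominate those of $d\vartheta/2$, so the variance is at least $\frac14d^2\operatorname{Var}\vartheta(G)$. Thus $F_{j+1}'\ge c_1d^2\vartheta'$. By induction,
\[
F_j'\ge c_1^{2^j-1}\vartheta'\ge\ell_j^{\,\mu(2\alpha)^j}\vartheta'.
\]
Let $\tau_j$ be the proportion of $I_j$ on which $\E_t\vartheta'(G_j)\ge\frac12\E\vartheta'(G)$. These variables are independent, have the same law by Brownian scaling, and are positive by continuity. Now (\ref{low}) follows from (\ref{qform}).
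\end{proof}

\begin{lemma}\label{l-opt}
If $c_0$ is small enough, then $\bar u=0$ is optimal.
\end{lemma}

\begin{proof}
Here $\beta=\pi K_1\one_{(1,2]}$ and $d\gamma=\gamma\beta\,dB$. We have $[\beta]^2\le8\kappa^4<1/66$. Writing $\mathcal E$ for the stochastic exponential,
\[
\gamma^6=\mathcal E\Big(12\int\beta\,dB\Big)^{1/2}\exp\Big(33\int\beta^2dt\Big),
\]
so (\ref{JN}) and Doob's inequality give $\sup_t\gamma\in L^6$. On $(1,2]$ put $\Psi=\gamma K_1\ge0$. This process is square integrable by Lemma \ref{l-bmo} and is independent of $\F_1$. By (\ref{exadj}),
\[
d\gamma=\pi\Psi\,dB,\qquad d(p\gamma)=\Psi\,dB,\qquad\gamma(1)=1.
\]

Let $u$ be any control, with state $(X,Y,Z)$, and let $\xi=X(1)=\int_0^1u\,dB$. Then $Y(2)=\vartheta(G_0)X(2)=p(2)X(2)$. The process $\gamma Y-p\gamma X$ has drift $-\Psi S(Z)$ on $(1,2]$ and vanishes at time $2$. Since $\E\xi=0$ and $\E\int_0^1u\,dt=\E\xi^2$, we obtain
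\begin{equation}\label{cost}
J(u)=\E\int_1^2\Psi S(Z)\,dt-c_0\E\xi^2.
\end{equation}

Write $\|h\|_*^2=\E_1\int_1^2h^2dt$ and $\tilde Z=Z-\xi\Psi$. On $[1,2]$ the martingale $Y-\xi p\gamma$ has integrand $\tilde Z$ and terminal value
\[
p(2)\big(X(2)-\xi\gamma(2)\big)=p(2)\int_1^2(\pi\tilde Z+S(Z))\,dB.
\]
Hence $\|\tilde Z\|_*\le\kappa^2\|\tilde Z\|_*+\kappa\|S(Z)\|_*$, which implies $\|S(Z)-S(\xi\Psi)\|_*\le\|S(Z)\|_*$. Expanding the square,
\[
\|S(\xi\Psi)\|_*^2\le2\,\E_1\int_1^2S(\xi\Psi)S(Z)\,dt\le2\kappa|\xi|\,\E_1\int_1^2\Psi S(Z)\,dt.
\]
By the lower bound on $S$ and independence,
\begin{equation}\label{pen}
\E_1\int_1^2\Psi S(Z)\,dt\ge\frac\kappa8|\xi|\,W(|\xi|),\qquad
W(x):=\E\int_1^2\Psi^2\one_{\{x\Psi\ge4\}}dt.
\end{equation}

We claim that $W(x)\ge c\min\{x,1\}$. For a small $c>0$, the event $\{\inf_t\gamma\ge c,\ \tau_j\ge c\}$ has probability at least $1/2$ for every $j$. By (\ref{low}), there is $c_2>0$ such that $\Psi\ge\psi_j:=c_2\ell_j^{\mu-1/2}$ on a set of $dt\otimes d\mathbb P$-measure at least $c\ell_j$. For $0<x<4/\psi_0$, let $j\ge1$ be the first index with $x\psi_j\ge4$. Then $W(x)\ge c\ell_j^{2\mu}$, while
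\[
x<4/\psi_{j-1}\le C\ell_{j-1}^{1/4}=C\ell_j^{\alpha/4}\le C\ell_j^{2\mu}.
\]
Since $W$ is nondecreasing, the claim follows.

Finally, $\E\xi^4=6\,\E\int_0^1X^2u\,dt\le6\,\E\xi^2$, and so
\[
\E\min\{\xi^2,|\xi|\}\ge\tfrac14\E[\xi^2-\xi^4/16]\ge\tfrac18\E\xi^2.
\]
With (\ref{cost}) and (\ref{pen}) this gives $J(u)\ge(c-c_0)\E\xi^2$. Any $c_0<c$ will do.
\end{proof}

\begin{theorem}\label{th-ex}
Let $0<\alpha\le1/2$, $0<\kappa\le1/10$ and $r_0>2$. There is a system with $n=1$, $|\sigma_z|\le2\kappa$, an $\alpha$-H\"older parameter $\pi$ and a constant optimal control, for which Assumptions \ref{a1}--\ref{a4} hold and:

(i) $\int_0^T|q|^{r_0}dt=\infty$ a.s. If $\alpha<1/2$, then $\int_0^T|q|^rdt=\infty$ a.s.\ for every $r>2$.

(ii) Equation (\ref{alg}) has a unique root, and (\ref{P}) has a unique solution with $\E\sup_t|P|^2<\infty$. Nevertheless, (\ref{mp}) fails a.e.\ on $(0,1)\times\Omega$.
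\end{theorem}

\begin{proof}
Take (\ref{ex}) with $\mu\le\min\{\alpha/8,\ 1/2-1/r_0\}$ and with $c_0$ from Lemma \ref{l-opt}. By (\ref{low}),
\[
\int_{I_j}q^rdt\ge c^r\tau_j\,\ell_j^{\,1-r/2+r\mu(2\alpha)^j}.
\]
In the cases listed in (i), the exponent is nonpositive for all large $j$. Since $\sum_j\tau_j=\infty$ a.s., (i) follows.

The right side of (\ref{alg}) is a contraction in $\Delta$, so the root is unique. All second derivatives of the coefficients vanish at $\bar\Theta=0$, so $\Gamma=0$ and $P(T)=0$. Moreover $\Phi=\gamma$ and $\sup_t\gamma\in L^6$. By (\ref{locmart}), the only solution with $\E\sup_t|P|^2<\infty$ is $(P,Q)=(0,0)$. On $(0,1)$ we have $q=0$, and for $u=1$ the left side of (\ref{mp}) equals $-c_0<0$.
\end{proof}

If $\pi$ is regarded as a second component of the control, (i) becomes a statement about deterministic coefficients and an $\alpha$-H\"older control. We make no claim of optimality in that larger problem.

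\begin{remark}\label{sharp}\rm
For $1/2<\alpha<1$, the weak-type bound of Theorem \ref{th-q} cannot be replaced by a strong one. Define $I_j$ and $G_j$ as above, but with $\ell_j=4^{-j-1}$. Take $b=\sigma=\phi=0$, $x_0=0$, $g=\pi x$ and $\pi=\one_{(2,3]}\sum_j\ell_j^{\alpha/2}\sin G_j$. This process is $\alpha$-H\"older, because $\sum_j\ell_j^{\alpha/2}\min\{1,\delta\ell_j^{-1/2}\}\le C\delta^\alpha$. On $I_j$ we have $q=\ell_j^{(\alpha-1)/2}\E_t\cos G_j$. The integrals $\int_{I_j}|q|^{2/(1-\alpha)}dt$ are independent, identically distributed and positive, so their sum is infinite a.s.
\end{remark}

\section{Appendix}

\subsection{An inequality for reflections}

\begin{lemma}\label{l-refl}
Let $\zeta\ge0$ be $\F_s$-measurable.

(i) Let $h\in L^2(dt\otimes d\mathbb P)$ and $A\in\A(s,T)$. If $\E_s\int_A|h-\rho_{A'}h^{A'}|^2dt\le\zeta$ for every predictable $A'\subset A$, then $\E_s\int_A|h|^2dt\le\zeta$.

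(ii) Let $t\ge s$ and $\xi\in L^2(\F_t)$. If $\E_s|\xi-\xi^A|^2\le\zeta$ for every $A\in\A(s,t)$, then $\E_s|\xi-\E_s\xi|^2\le\zeta$.
\end{lemma}

\begin{proof}
(i) Fix $\eta>0$. Choose a step process $k=\sum_ik_i\one_{(s_i,s_{i+1}]}$ within distance $\eta$ of $h$ in $L^2(dt\otimes d\mathbb P)$, where $k_i$ is a bounded Borel function of the path on $[0,s_i]$. We construct $A'$ one interval at a time. Once it is known up to time $s_i$, so is $k_i^{A'}$. On $(s_i,s_{i+1}]$, let $A'$ coincide with $A$ if $\ip{k_i}{k_i^{A'}}>0$, and let it be empty otherwise. Then on $A$ we have $\ip k{\rho_{A'}k^{A'}}\le0$, and hence $|k|\le|k-\rho_{A'}k^{A'}|$.

Reflection preserves the $L^2$ distance between $h$ and $k$. Therefore, for every $F\in\F_s$,
\[
\Big(\E\one_F\int_A|h|^2dt\Big)^{1/2}\le\Big(\E\one_F\int_A|h-\rho_{A'}h^{A'}|^2dt\Big)^{1/2}+3\eta\le(\E\one_F\zeta)^{1/2}+3\eta.
\]
Let $\eta\to0$.

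(ii) Write $\xi=\E_s\xi+\int_s^th\,dB$, and apply (\ref{refl}) and (i) with $A=(s,t]\times\Omega$.
\end{proof}

\subsection{Two BMO estimates}

The following estimates are classical (see \cite{DT,Kaz}). We include the short proofs of the forms used above.

\begin{lemma}\label{l-bmo}
Let $I=[t',t'']$, $s\in I$ and $[h]_I<\infty$. For every continuous process $y$ and every process $z$,
\begin{gather*}
\E_s\int_s^{t''}|h|^2|y|^2dt\le[h]_I^2\,\E_s\sup_{[s,t'']}|y|^2,\\
\E_s\Big(\int_s^{t''}|h||z|\,dt\Big)^2\le4[h]_I^2\,\E_s\int_s^{t''}|z|^2dt.
\end{gather*}
\end{lemma}

\begin{proof}
Put $V(t)=\sup_{[s,t]}|y|^2$ and $N(t)=\E_t\int_t^{t''}|h|^2dr\le[h]_I^2$. By Fubini's theorem and optional projection,
\[
\E_s\int_s^{t''}|h|^2V\,dt=\E_s\Big[N(s)V(s)+\int_s^{t''}N\,dV\Big]\le[h]_I^2\,\E_sV(t'').
\]
For the second estimate, let $\zeta=\min\{K,\int_s^{t''}|h||z|dt\}$. The first estimate with $y(t)=\E_t\zeta$ and Doob's inequality give
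\[
\E_s\zeta^2\le\E_s\int_s^{t''}(\E_t\zeta)|h||z|\,dt\le2[h]_I(\E_s\zeta^2)^{1/2}\Big(\E_s\int_s^{t''}|z|^2dt\Big)^{1/2}.
\]
Divide by $(\E_s\zeta^2)^{1/2}$ and let $K\to\infty$.
\end{proof}

\end{document}
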